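# The Number of Line Segments Needed to Shatter a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many line segments are needed to realize every labeling of an integer grid, and which labeling is the hardest. For an $a\times b$ grid with both sides large, we show that the answer is exactly $\lceil a/2\rceil\lceil b/2\rceil$, and that every labeling that comes close to this number is nearly a parity class. In particular, planar grids attain the value $2kd$ that Reyzin left open as the limit of his constructions for $k$-fold unions. We also show that grids of growing dimension give superlinear VC dimension, but that a grid of any dimension shattered by $k$ segments has only $O(k\log k/\log\log k)$ points.

## 1 Introduction

For a concept class $C$, let $T_k(C)$ be the class of unions of at most $k$ members of $C$. Let $L$ be the class of line segments, whose VC dimension is $d=2$. A *grid* is a set $G=\prod_i\{0,\dots,n_i-1\}$, and we write $s(G)$ for the least $k$ such that $T_k(L)$ shatters $G$. Our aim is to determine $s(G)$ and the labelings that attain it.

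Blumer et al. [3] bound the VC dimension of $T_k(C)$ by $2dk\log_2 3k$ when $C$ has VC dimension $d$. Looking for lower bounds, Reyzin [13] shows that five segments shatter the $4\times4$ grid, which has $\frac85kd$ points. He also observes that if the positive points are those with two even coordinates, then no segment can cover two of them while avoiding the negative points. For the $n\times n$ grid, this observation and a tiling by his example give
$$\lceil n/2\rceil^2\le s(G)\le 5\lceil n/4\rceil^2 .$$
These are the best bounds we know of. He leaves open whether planar grids reach $2kd$, and suggests grids of higher dimension as a way to reach order $k\log k$.

Later work used other point sets. Eisenstat and Angluin [6] and Eisenstat [5] show that the order $dk\log k$ is attained by abstract classes, and Csikós, Mustafa and Kupavskii [4] attain it with half-spaces. We do not improve those general bounds. Eleftheriou, Papadopoulos and Westhead [7] compute the VC dimension of unions of two and three lines. For the related problem of $\varepsilon$-nets for lines, Alon [1] obtains a superlinear bound from the density Hales–Jewett theorem, and Hoshen and Samotij [9] obtain the optimal bound from random subsets of a grid. Oliveros, O'Neill and Zerbib [12] study colorings and transversals of hypergraphs of lattice segments. None of these results determines $s(G)$.

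In Section 2 we prove that $s(G)=\lceil a/2\rceil\lceil b/2\rceil$ for all large $a\times b$ grids (Proposition 9). The difficulty is that other labelings come close to the parity labeling. If the positive points are those with no coordinate congruent to $2$ modulo $3$, then about $\frac29ab$ segments are needed, and on the $14\times14$ grid this labeling is the harder of the two. In Section 3 we show that grids of higher dimension do better than linear, but cannot match the bound of [3].

## 2 Upper Bounds on $s(G)$ in the Plane

An integer vector is *primitive* if its coordinates have greatest common divisor $1$. Two lattice points *see* each other if their difference is primitive. A *run* is a set $\{x,x+v,\dots,x+(j-1)v\}$ with $v$ primitive and $j\ge1$. The nonempty intersections of segments with a grid are exactly its runs. Let $c(S)$ be the least number of runs whose union is $S$, so that $s(G)=\max_{S\subseteq G}c(S)$. A *parity class* is a coset of $2\mathbb Z^2$. We write $t_+=\max(t,0)$ and $w(e)=\sum_{x\in e}w(x)$.

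Call $w:\mathbb Z^2\to[0,1]$ *admissible* if $w(e)\le1$ for every run $e$ on which $w$ is strictly positive. Such weights are dual to covers by runs. Propositions 1–5 show that their mean is at most $\frac14$. The argument is a positive definiteness bound in the style of Delsarte, with the residues modulo $3$ treated separately. Propositions 6–9 turn this bound into an exact cover.

**Proposition 1.** *Let $(w_i)_{i\in\mathbb Z}$ be nonnegative and finitely supported, and suppose every block of consecutive positive terms has sum at most $1$. Put $m=\sum_i w_i$ and $\rho_t=\sum_i w_iw_{i+t}$. Then*
$$\rho_0+2\rho_1\le m\qquad\text{and}\qquad \rho_0+13\rho_1+3\rho_2-\rho_3\le4m .$$

*Proof.* The first inequality is the sum over $i$ of $w_i(w_{i-1}+w_i+w_{i+1})\le w_i$.

For the second, define
$$\varphi(p,p')=\Big(\frac{5p^2}{2(p+p')}-p\Big)_+,\qquad \varphi(0,0)=0 .$$
This function is homogeneous of degree one and convex in $p$.

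Two different maximal blocks interact with a positive coefficient only across a single zero, in a pattern $p',p,0,q,q'$ with $p,q>0$. Put $P=p+p'$, $Q=q+q'$, $\bar p=p/P$ and $\bar q=q/Q$. Since $P,Q\le1$ and $2\bar p\bar q\le\bar p^2+\bar q^2$, this interaction is
$$3pq-pq'-p'q=PQ(5\bar p\bar q-\bar p-\bar q)\le\varphi(p,p')+\varphi(q,q').$$
We discard all other interactions between blocks, which are nonpositive.

It now suffices to prove the following for nonnegative $w_1,\dots,w_j$ of sum $m\le1$, extended by zeros:
$$\Phi:=\rho_0+13\rho_1+3\rho_2-\rho_3+\varphi(w_1,w_2)+\varphi(w_j,w_{j-1})\le4m .$$
The quadratic part is nonnegative because $\rho_3\le\rho_0$, so by scaling we may assume $m=1$. We will use
$$g(u):=1+11u(1-u)+\tfrac52u^2-u=1+10u-\tfrac{17}2u^2\le4-\tfrac1{17}.$$

*Case $j=1$:* Here $\Phi=1+\frac32+\frac32=4$.

*Case $j=2$:* Let the entries be $x\ge y$. The quadratic part is $1+11xy$. If $\varphi(y,x)=0$, then $\Phi=g(x)$. Otherwise $\Phi=\frac52+6xy\le4$.

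*Case $j=3$:* Let the entries be $x,y,z$ with $x\ge z$, and put $u=x+z=1-y$ and $h=\frac52u-1$. Then
$$\Phi=1+11u(1-u)+xz+\varphi(x,y)+\varphi(z,y).$$
Since $x,z\le u$ and $u+y=1$, we have $\varphi(x,y)\le xh_+$ and $\varphi(z,y)\le zh_+$. If $h\le0$, then $\Phi\le1+\frac{11}4+\frac14=4$. If $h>0$, then
$$\Phi\le g(u)+\tfrac14u^2=4-\tfrac14(3u-2)(11u-6),$$
which suffices unless $\frac6{11}<u<\frac23$. In that range $z<y$, so $\varphi(z,y)\le z/4$, and
$$\Phi\le g(u)+z\big(x+\tfrac14-h\big)\le g(u)+\tfrac14\big(\tfrac54-\tfrac32u\big)^2\le4-\tfrac1{17}+\tfrac14\big(\tfrac{19}{44}\big)^2<4 .$$

*Case $j\ge4$:* Fix the interior entries and the sum $w_1+w_j$. The terms of degree two in $(w_1,w_j)$ are $w_1^2+w_j^2$, together with $-w_1w_j$ when $j=4$. Hence $\Phi$ is convex in $(w_1,w_j)$, and is maximized when one of these entries is zero. Deleting a zero end entry leaves the quadratic part unchanged and replaces a vanishing $\varphi$ term by a nonnegative one. Induction on $j$ finishes the proof. □

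The second inequality is asymptotically tight both for $1,0,1,0,\dots$ and for $\frac12,\frac12,0,\frac12,\frac12,0,\dots$. The next proposition is the two-dimensional fact that separates these patterns.

**Proposition 2.** *Let $\xi:\mathbb F_3^2\to\mathbb R$, and suppose that the values $p,q,r$ on each affine line satisfy*
$$p+q+r\le1\qquad\text{and}\qquad p+q+r+pq+qr+rp\le0 .$$
*Then either $\sum\xi<0$ or $\xi$ is identically zero.*

*Proof.* Suppose $\sum\xi\ge0$ and $\xi\ne0$. Let $a>0$ be the maximum of $\xi$, attained at a point $o$. The sums on the four lines through $o$ add up to $\sum\xi+3a\ge3a$, so $a\le\frac43$. On a line with $p,q>0$ we have
$$-r\ge\frac{p+q+pq}{1+p+q}.\tag{1}$$
In particular, no three points with positive values are collinear.

*Case 1: at least four values are positive.* Four points of $\mathbb F_3^2$ with no three collinear form a parallelogram, so we may assume $\xi>0$ on $\{0,1\}^2$. Let $T$ be the sum of these four values. The third points of the four sides are $(0,2),(1,2),(2,0),(2,1)$, and the third point of both diagonals is $(2,2)$.

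The right side of (1) exceeds $\frac25(p+q)$, since this is equivalent to $p(3-2p)+q(3-2q)+pq>0$. Apply this to the four sides and to the heavier diagonal. The five remaining values sum to less than $-\frac25(2T+T/2)=-T$, a contradiction.

*Case 2: at most three values are positive.* We can choose two lines through $o$ with no other positive value. If such a line has values $a,-b,-b'$, the hypothesis gives $(1+a)(b+b')\ge a+bb'$, so its sum is at most $a^2/(1+a)$.

A line through $o$ with another positive value $q\le a$ has, by (1), sum at most
$$a-\frac{a-q^2}{1+a+q}.\tag{2}$$
This is at most $a$ when $a\le1$. So every line through $o$ has sum at most $\min(a,1)$, and
$$3a\le2\min(a,1)+\frac{2a^2}{1+a}.$$
This inequality fails for $0<a<1$ and for $a>1$. Hence $a=1$, the two chosen lines have sum $\frac12$, and the other two have sum $1$.

All values on the chosen lines are then at least $-\frac12$. By (2), each of the other two lines contains a second point of value $1$. The line joining these two points has its third point on a chosen line, so its sum is at least $\frac32$, a contradiction. □

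**Proposition 3.** *An admissible $4\mathbb Z^2$-periodic function has mean at most $\frac14$. If equality holds, all its values are $0$ or $1$.*

*Proof.* Regard the function $w$ as defined on $(\mathbb Z/4)^2$, and let $T$ be its sum. There are twelve elements $v$ of order four, and $2v$ takes each value of order two four times. Therefore
$$12T^2=\sum_v\sum_x w(x)\big(w(x)+12w(x+v)+3w(x+2v)\big).$$
Each $v$ lifts to a primitive vector. A coset of $\langle v\rangle$ with successive values $p,q,p',q'$ and sum $m$ contributes
$$p^2+p'^2+q^2+q'^2+12(p+p')(q+q')+6(pp'+qq').$$
We claim that this is at most $4m$, with equality only if all four values are $0$ or $1$.

If $q=q'=0$, the claim follows from $p^2+p'^2+6pp'\le4(p^2+p'^2)\le4m$. The case $p=p'=0$ is the same. Otherwise, some value still vanishes, since arbitrarily long runs of weight at most $1$ are impossible here. Say $q'=0$ and $q>0$. The positive values among $p,q,p'$ then form a run, so $m\le1$. With $P=p+p'$, the contribution is at most
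$$2P^2+12Pq+q^2=4m^2-2(P-q)^2-q^2<4m .$$
Summing gives $12T^2\le48T$, that is, $T\le4$, with the stated equality condition. □

For nonzero $u\in\mathbb F_3^2$, let $V_R(u)$ be the set of primitive vectors $v\in[-R,R]^2$ with $v\equiv\pm u\pmod 3$. The next computation is a variant of the known Fourier analysis of visible lattice points (see [2]).

**Proposition 4.** *For every $\theta\in\mathbb R^2/\mathbb Z^2$, the average of $e^{2\pi i\theta\cdot v}$ over $V_R(u)$ has a real limit $\Lambda_u(\theta)\ge-\frac12$ as $R\to\infty$. If $3\theta\neq0$, then*
$$F_u(\theta):=1+13\Lambda_u(\theta)+3\Lambda_u(2\theta)-\Lambda_u(3\theta)\ge0,$$
*and equality for both $u=(1,0)$ and $u=(0,1)$ implies $4\theta=0$.*

*Proof.* Only $O(R^2/M)$ nonzero vectors in $[-R,R]^2$ are divisible by a prime greater than $M$. We may therefore sieve by the primes up to $M$, which gives a periodic set, and then let $M\to\infty$. If $\theta$ has infinite order, the limit is $0$. Otherwise write $\theta=\sum_p\theta_p$, where the order of $\theta_p$ is a power of the prime $p$. The Chinese remainder theorem gives $\Lambda_u(\theta)=\prod_p\lambda_p(\theta_p)$, with the following factors.

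- For $p\ne3$, the factor is $1$ if $\theta_p=0$, is $-1/(p^2-1)$ if $\theta_p$ has order $p$, and is $0$ otherwise.
- For $p=3$, the factor is $\cos(2\pi\theta_3\cdot u)\in\{1,-\frac12\}$ if $3\theta_3=0$, and is $0$ otherwise.

Every factor other than $1$ has absolute value at most $\frac12$, so $\Lambda_u\ge-\frac12$.

If $\theta$ has infinite order, then $F_u=1$. If $\theta_p\ne0$ for some $p\ge5$, then $F_u\ge1-\frac{17}{24}>0$. So let $\theta=\theta_2+\theta_3$ with $3\theta\ne0$, and put $B=\lambda_3(\theta_3)=\lambda_3(2\theta_3)$ and $B'=\lambda_3(3\theta_3)$.

*Case $\theta_2=0$:* Here $3\theta_3\ne0$, so $B=0$ and $F_u=1-B'\ge0$. Equality requires $3\theta_3\cdot u=0$, which cannot hold for both coordinate vectors.

*Case $\theta_2$ of order $2$:* Here $F_u=1-\frac43B+\frac13B'$. If $B=1$, then $B'=1$ and $F_u=0$. Otherwise $B\le0$ and $F_u>0$.

*Case $\theta_2$ of order $4$:* Here $F_u=1-B\ge0$, with equality only if $B=1$.

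*Case $\theta_2$ of larger order:* Here $F_u=1$.

Finally, $B=1$ for both coordinate vectors forces $\theta_3=0$. □

**Proposition 5.** *Let $W$ be a random admissible function whose distribution is invariant under translations of $\mathbb Z^2$. Then $\mathbb E\,W(0)\le\frac14$. If equality holds, then $W(0)\in\{0,1\}$ almost surely.*

*Proof.* Decompose the distribution into ergodic components for the action of $3\mathbb Z^2$, and let $W$ now follow one component. Then $\mu(x)=\mathbb E\,W(x)$ is a function on $\mathbb F_3^2$. It suffices to show that the mean of $\mu$ is at most $\frac14$, and that equality makes $W$ almost surely $\{0,1\}$-valued.

For $A\subseteq\mathbb F_3^2$, let $f_A(x)=W(x)-\mu(x)$ if the residue of $x$ lies in $A$, and let $f_A(x)=0$ otherwise. Put
$$\gamma_A(z)=\sum_{x\in\{0,1,2\}^2}\mathbb E\,f_A(x)f_A(x+z).$$
This is nine times the covariance of the stationary process obtained by shifting $f_A$ by a uniform element of $\{0,1,2\}^2$. Hence $\gamma_A(z)=\int e^{2\pi i\theta\cdot z}\,d\sigma_A(\theta)$ for a finite nonnegative measure $\sigma_A$. By the mean ergodic theorem, the averages of $\gamma_A(3z)$ over large squares tend to zero. Thus $\sigma_A$ gives no mass to $\{\theta:3\theta=0\}$.

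Let $\ell$ be a line of $\mathbb F_3^2$ with direction $u$, on which $\mu$ has values $p,q,r$. For $v\in V_R(u)$,
$$\sum_{x\in\ell}\mathbb E\,W(x)W(x+tv)=\gamma_\ell(tv)+\begin{cases}p^2+q^2+r^2,&t=0,3,\\ pq+qr+rp,&t=1,2.\end{cases}$$
Fix $x$ with residue in $\ell$, and apply Proposition 1 to the sequence $W(x+iv)$, $0\le i<3M$. Take expectations, divide by $M$, and let $M\to\infty$. Then average over $v\in V_R(u)$ and let $R\to\infty$. Dominated convergence gives
$$(p+q+r)^2+\int(1+2\Lambda_u)\,d\sigma_\ell\le p+q+r,$$
$$16(pq+qr+rp)+\int F_u\,d\sigma_\ell\le4(p+q+r).\tag{3}$$
Both integrals are nonnegative by Proposition 4. Dropping them gives exactly the hypotheses of Proposition 2 for $\xi=4\mu-1$. So the mean of $\mu$ is at most $\frac14$.

Suppose equality holds. Then $\mu$ is identically $\frac14$, and (3) gives $\int F_u\,d\sigma_\ell=0$ for every line $\ell$. Write $\gamma$ and $\sigma$ for the case $A=\mathbb F_3^2$. For $v\in V_R(u)$, the value $\gamma(tv)$ is the sum of $\gamma_\ell(tv)$ over the three lines of direction $u$. Averaging over $v$ as before shows that $\int F_u\,d\sigma=0$ for every $u$.

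By Proposition 4, $\sigma$ is supported on $\{\theta:4\theta=0\}$. Thus $\gamma(4z)=\gamma(0)$ for all $z$, and $W$ is almost surely $4\mathbb Z^2$-periodic. Its mean equals its average over a $12\times12$ square, and so has expectation $\frac14$. By Proposition 3, $W$ is almost surely $\{0,1\}$-valued. □

For the rest of this section $G$ is an $a\times b$ grid, $N=ab$ and $n=\min(a,b)$. Asymptotic notation refers to $n\to\infty$. We use Kahn's fractional form of the Frankl–Rödl–Pippenger covering theorem ([10]; see also [11]):

> For every $K$ and $\varepsilon>0$ there is $\alpha(K,\varepsilon)>0$ with the following property. Suppose a finite hypergraph has edges of size at most $K$ and edge weights $t(e)\ge0$. Suppose the edges through each vertex have total weight at least $1$, and the edges through each pair of distinct vertices have total weight at most $\alpha(K,\varepsilon)$. Then the vertices can be covered by at most $(1+\varepsilon)\sum_e t(e)$ edges.

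**Proposition 6.** *There is a function $K=K(n)\to\infty$ such that for every $S\subseteq G$, some $w:\mathbb Z^2\to[0,1]$ vanishing outside $S$ satisfies*
$$w(S)\ge c(S)-o(N)\qquad\text{and}\qquad\sum_e(w(e)-1)_+\le N\log n,\tag{4}$$
*where the sum is over the runs $e\subseteq S$ with at most $K$ points.*

*Proof.* Put $\eta=1/\log n$, and let $K\to\infty$ slowly enough that $K^2\eta\le\alpha(K,1/K)$. Let $\tau$ be the least weight of a fractional cover of $S$ by its runs of size at most $K$, subject to $t(e)\le\eta$ whenever $|e|\ge2$. Singletons show that $\tau\le N$. Two points lie in at most $K^2$ of these runs, so the covering theorem gives $c(S)\le\tau+N/K$.

By linear programming duality,
$$\tau=\max_{w:S\to[0,1]}\Big(w(S)-\eta\sum_e(w(e)-1)_+\Big).$$
A maximizer satisfies $w(S)\ge\tau$. It also satisfies the second inequality in (4), since $\tau\ge0$ and $w(S)\le N$. □

**Proposition 7.** *Let $B$ be a rectangle of lattice points with both sides sufficiently large, let $x\in B$, and let $E$ be a parity class not containing $x$. Then $x$ fails to see at most $0.06|B|$ points of $E\cap B$, and sees at least $0.18|B|$ of them.*

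*Proof.* Let $B$ have sides $a'\le b'$, and set aside the $b'$ points on the line through $x$ parallel to the longer side. Any other unseen point $y\in E\cap B$ is congruent to $x$ modulo some odd $t$ with $3\le t<a'$. For given $t$, this determines $y$ modulo $2t$. So the number of unseen points is at most
$$b'+\sum_{\substack{3\le t<a'\\ t\text{ odd}}}\Big(\frac{a'}{2t}+1\Big)\Big(\frac{b'}{2t}+1\Big)\le\frac14\Big(\frac{\pi^2}8-1\Big)|B|+O(b'\log a').$$
The leading coefficient is less than $0.059$, while $|E\cap B|/|B|\to\frac14$. □

**Proposition 8.** *Along any sequence of grids with $n\to\infty$, if $S\subseteq G$ and $c(S)\ge(\frac14-o(1))N$, then $S$ differs from $E\cap G$ in $o(N)$ points for some parity class $E$.*

*Proof.* Take $w$ from Proposition 6. We first show that $w$ is nearly the indicator of a set of size $N/4$.

Put $R=\lfloor n^{1/3}\rfloor$. Choose $x\in G$ and $r\in\{1,\dots,R\}$ independently and uniformly, and define
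$$W_G(z)=w(x+A_rz),\qquad A_r=\begin{pmatrix}1&r\\ r&r^2+1\end{pmatrix}.$$
Let $W$ be any subsequential limit in distribution, in the compact space $[0,1]^{\mathbb Z^2}$. A fixed translation of $z$ moves $x$ by $O(n^{2/3})=o(n)$. Hence the distribution of $W$ is translation invariant.

The matrices $A_r$ have determinant $1$, so they map runs to runs. For fixed $v\ne0$, the vectors $A_rv$ are distinct. So for a fixed run $e$ with at least two points, each run of $\mathbb Z^2$ equals $x+A_re$ for at most two pairs $(x,r)$. Once $K\ge|e|$, (4) gives
$$\mathbb E\Big[(W_G(e)-1)_+\prod_{z\in e}W_G(z)\Big]\le\frac{2\log n}R\to0 .$$
The expression in brackets is continuous and there are countably many runs, so $W$ is almost surely admissible.

Also $\mathbb E\,W_G(0)=w(S)/N\ge\frac14-o(1)$. Applying Proposition 5 to every subsequential limit, we obtain
$$w(S)=(\tfrac14+o(1))N\qquad\text{and}\qquad\sum_xw(x)(1-w(x))=o(N).$$
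Thus $H=\{x:w(x)>\frac23\}\subseteq S$ has $(\frac14+o(1))N$ points. Call a run in $S$ *heavy* if it has at most three points, at least two of which lie in $H$. By (4), there are at most $3N\log n$ heavy runs.

We next locate $H$. Call $x\in H$ *typical* if it sees at most $\sqrt N$ points of $H$. Two points of $H$ that see each other form a heavy run, so all but $o(N)$ points of $H$ are typical.

Suppose two typical points lie in different parity classes. Each of the four classes omits one of these two points, so by Proposition 7 it contains at most $0.06N+\sqrt N$ points of $H$. Then $|H|\le(0.24+o(1))N$, a contradiction. So all typical points lie in one class $E$, and $H$ differs from $E\cap G$ in $o(N)$ points.

It remains to show that $|S\setminus E|=o(N)$. Fix $\delta>0$. All but at most $4\delta N$ points of $G$ are centers of a rectangle $B\subseteq G$ with sides $2\lfloor\delta a\rfloor+1$ and $2\lfloor\delta b\rfloor+1$, and $|B|\ge\delta^2N$.

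Let $x\in S\setminus E$ be such a center. It sees at least $0.18\delta^2N$ points $y\in E\cap B$. For each of them, the point $2x-y$ also lies in $E\cap B$. With $o(N)$ exceptions, uniformly in $x$, both $y$ and $2x-y$ lie in $H$. So $x$ is the midpoint of at least $(0.09\delta^2-o(1))N$ heavy runs. There can be only $o(N)$ such points $x$. Since $\delta$ was arbitrary, the proof is complete. □

**Proposition 9.** *There is $n_0$ such that every $a\times b$ grid $G$ with $a,b\ge n_0$ satisfies*
$$s(G)=\lceil a/2\rceil\lceil b/2\rceil .$$
*If $a$ and $b$ are also odd, then $G\cap2\mathbb Z^2$ is the only subset that needs this many segments.*

*Proof.* Put $M=\lceil a/2\rceil\lceil b/2\rceil$. No two points of $2\mathbb Z^2$ see each other, so $c(G\cap2\mathbb Z^2)=M$. This is the lower bound of [13].

If either assertion fails, there is a sequence of counterexamples $S\subseteq G$ with $n\to\infty$ and $c(S)\ge M\ge N/4$. Take $E$ from Proposition 8. There are $o(N)$ points in $S\setminus E$, and by Proposition 7 each sees at least $(0.18-o(1))N$ points of $S\cap E$. We can therefore greedily pair them with distinct points of $S\cap E$ that they see. Covering the unused points by singletons gives
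$$c(S)\le|S\cap E|\le M .$$
This proves the first assertion.

If $a$ and $b$ are odd, equality forces $E=2\mathbb Z^2$ and $E\cap G\subseteq S$. Suppose some $x\in S$ lies outside $E$, and let $v\in\{0,1\}^2$ be its residue modulo $2$. Then $\{x-v,x,x+v\}$ is a run in $S$ that covers two points of $E$. Using this run first and pairing the other points as before gives $c(S)\le M-1$. Hence $S=G\cap2\mathbb Z^2$. □

In particular, for all large $m$ and $k=m^2$, the class $T_k(L)$ shatters the $2m\times2m$ grid, which has exactly $4k=2kd$ points.

## 3 Limitations of Grids in Higher Dimensions

Runs are defined in the same way in $\mathbb Z^D$. The parity labeling is the case $p=2$ of a labeling built from the standard line-free set $\{0,\dots,p-2\}^D\subseteq\mathbb F_p^D$.

**Proposition 10.** *Let $p$ be prime, and let $G$ be a grid with $N$ points that has exactly $m$ side lengths $n_i\ge p$. Then*
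$$s(G)\ge\frac N{p-1}\Big(1-\frac1p\Big)^m .$$

*Proof.* Let $S$ consist of the points with no coordinate congruent to $-1$ modulo $p$. Then $|S|\ge N(1-1/p)^m$. A primitive vector has a coordinate not divisible by $p$, and along a run of $p$ points that coordinate takes every residue. So each run in $S$ has at most $p-1$ points. □

**Proposition 11.** *A grid of any dimension that is shattered by $T_k(L)$ has $O(k\log k/\log\log k)$ points, with an absolute implied constant.*

*Proof.* Let the grid have $N$ points, with $N$ large. Put $\lambda=\log N/\log\log N$ and choose a prime $p\in[\lambda,2\lambda]$. In Proposition 10 we have $m\le\log N/\log p\le2p$, and $(1-1/p)^{2p}\ge\frac1{16}$. Hence $N\le32k\log N/\log\log N$. This gives $\log N\le2\log k$, and the claim follows. □

Higher dimensions do give more than a linear bound. The following argument adapts Alon's use of the density Hales–Jewett theorem [1].

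**Proposition 12.** *Along a sequence of grids $G=\{0,\dots,n-1\}^D$, we have $s(G)=o(|G|)$ if and only if both $n\to\infty$ and $D\to\infty$.*

*Proof.* The labeling with all points positive gives $s(G)\ge|G|/n$. Proposition 10 with a prime $p\in(D,2D]$ gives $s(G)\ge|G|/(2eD)$. So both conditions are necessary.

Conversely, fix $j\ge2$. By the density Hales–Jewett theorem [8], there is $D_0$ such that every subset of $Q=\{0,\dots,j-1\}^{D_0}$ of density at least $1/j$ contains a combinatorial line. Such a line is a run of $j$ points, since its direction is a nonzero $0$–$1$ vector. From any subset of $Q$, remove such runs until the density is below $1/j$, and cover the rest by singletons. This shows that $s(Q)\le2|Q|/j$.

For $D\ge D_0$, disjoint translates of $Q$ cover all but a fraction $D_0j/n$ of $G$. Hence $s(G)/|G|\le2/j+D_0j/n$, and $j$ was arbitrary. □

## 4 Discussion

Both possibilities raised for grids in [13] are now decided. Planar grids reach $2kd$ exactly. Grids of growing dimension exceed every constant multiple of $k$, but fall short of the bound of Blumer et al. by a factor of order at least $\log\log k$.

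Our use of compactness gives no explicit value of $n_0$, and some threshold is necessary. On the $14\times14$ grid, the labeling of Proposition 10 with $p=3$ has $100$ positive points and no run of three. It needs at least $50$ segments, while the formula gives $49$. We do not know the largest exceptional square.

The parity labeling also stops being the hardest in dimension three, where $p=3$ gives $s(G)\ge\frac4{27}|G|$ and parity gives only about $\frac18|G|$. For fixed $D\ge3$, the asymptotic value of $s(G)/|G|$ on large cubes remains open, as does whether it has order $1/D$.
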